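# Sharp Horizon-Free Error Bounds for the Latent Simulation of Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent simulation replaces an expensive Markov process by a chain on encoded states. Federici et al. (2024) bound its Kullback–Leibler error after $K$ steps by $K\varepsilon$, where $\varepsilon$ is the autoinformation lost by the encoder. For stationary processes, we remove the dependence on $K$ whenever the latent transition satisfies forward and reverse hypercontractivity. This condition holds for every encoder of a Langevin diffusion with a log-Sobolev inequality. If the encoder retains autoinformation $A$ and the hypercontractivity parameter is $\rho$, the worst-case error per saved frame, over all horizons, is
$$
\varepsilon\,\frac{\log(A/\varepsilon)-\log\log(A/\varepsilon)}{4\log(1/\rho)}+O_\rho(\varepsilon)\qquad\text{as }A/\varepsilon\to\infty .
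$$
The upper and lower bounds agree in both logarithmic terms, including the constant. Versions of the upper bound cover learned transitions and every irreducible aperiodic finite latent chain. We also show that contraction in total variation or relative entropy cannot replace hypercontractivity.

## 1 Introduction

Simulations of molecules and other stochastic systems often need a very large number of small time steps. Latent simulation reduces this cost. It encodes the initial state, iterates a transition model in the representation space, and predicts the quantities of interest from the result. The model is fitted at one lag time and then used at much longer ones, so it matters how its error accumulates.

Federici et al. (2024) give an information-theoretic answer. The error of a $K$-step latent simulation is at most $K$ times the *autoinformation gap*, the mutual information between consecutive states that is lost by encoding. This motivates their training objectives. However, the guarantee becomes uninformative after about $1/\varepsilon$ steps. It does so even if only a few frames are examined, as when one evaluates a transition distribution at a long lag.

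Our contributions are as follows. (i) Under hypercontractivity, we bound the error in terms of the number of saved frames, independently of the number of simulation steps (Theorem 3). (ii) We extend the bound to learned models and to chains that become hypercontractive only after several steps (Theorem 4). (iii) We construct processes that match the first bound up to an additive $5\varepsilon/(1-\rho)$ per frame, for all values of the parameters (Theorem 5). The same construction shows that the usual contraction assumptions are insufficient (Proposition 6).

## 2 Method

Section 2.1 defines the error and refines the linear bound. Section 2.2 introduces the assumption on the latent transition. Section 2.3 states the horizon-free bound, and Section 2.4 extends it to learned models.

### 2.1 Latent Simulation

Let $(x_k)_{k\ge0}$ be a stationary Markov chain, with one step corresponding to the lag time $\tau$. The representation $z_k$ and the target $y_k$ are obtained from $x_k$ through fixed channels with independent noise. Throughout, $A$ and $\varepsilon$ are positive numbers such that
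$$
\underbrace{I(z_0;z_1)}_{\text{retained autoinformation}}\le A,\qquad
\underbrace{I(x_0;x_1)-I(z_0;z_1)}_{\text{autoinformation gap}}\le\varepsilon .
\tag{1}
$$

Write $\pi$ for the law of $z_0$ and $Q(z,\cdot)$ for the law of $z_1$ given $z_0=z$. Latent simulation draws $z_0\sim p(z\mid x_0)$, iterates $Q$, and draws $y_k\sim p(y\mid z_k)$. We denote its law by $p^{LS}$. For a set $T=\{k_1<\dots<k_n\}$ of positive times at which frames are saved, define
$$
\mathrm{Err}(T):=\mathbb E\,\mathrm{KL}\big(p((y_k)_{k\in T}\mid x_0)\,\big\|\,p^{LS}((y_k)_{k\in T}\mid x_0)\big).
$$
In this setting, the bound of Federici et al. (2024, equation 4) gives
$$
\mathrm{Err}(T)\le K\varepsilon,\qquad K=\max T.
\tag{2}
$$
For short horizons we use the following refinement, which needs no mixing assumption.

**Lemma 1.** *Linear Bound* (proof in Appendix B.3). *Let $\delta=I(x_0;y_0\mid z_0)$. If $|T|=n$ and $\max T=K$, then*
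$$
\mathrm{Err}(T)\le\frac{K+1}{2}\,\varepsilon+(n-1)\min\Big\{\delta,\frac\varepsilon2\Big\}\le\frac{K+n}{2}\,\varepsilon .
$$

When the entire state is saved at every step, (2) cannot be improved (Theorem 5 with $K=1$). The question is therefore how much the steps between saved frames can cost.

### 2.2 Hypercontractive Latent Transitions

For a positive function $f$ on a probability space, let $\|f\|_q=(\mathbb E f^q)^{1/q}$ for $q\ne0$, and let $\|f\|_0=\exp\mathbb E\log f$.

**Definition.** Let $0<\rho<1$ and $q_\rho:=1+\rho^2(q-1)$. A Markov kernel $R$ with a given invariant law is *$\rho$-hypercontractive* if
$$
\|Rf\|_q\le\|f\|_{q_\rho}\quad\text{for all }q>1,\qquad
\|Rf\|_q\ge\|f\|_{q_\rho}\quad\text{for all }q<1,
\tag{3}
$$
for every positive $f$ with $\log f$ bounded. The norms refer to the invariant law.

The term thus includes both the forward and the reverse inequality. Reversibility is not required.

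**Lemma 2.** *Sufficient Conditions* (proof in Appendix B.4).

1. *If the transition kernel of $(x_k)$ is $\rho$-hypercontractive, so is $Q$, for every encoder. This applies with $\rho=e^{-\alpha\tau}$ to a diffusion $dx=-\nabla V(x)\,dt+\sqrt2\,dW$ whose equilibrium law satisfies $\mathrm{Ent}(f^2)\le\frac2\alpha\mathbb E|\nabla f|^2$.*
2. *If $R^j$ has a transition density with values in $[1-\sqrt\rho,\,1+\sqrt\rho]$ relative to the invariant law, then $R^{2j}$ is $\rho$-hypercontractive. In particular, every irreducible aperiodic finite chain has a $\rho$-hypercontractive power.*

### 2.3 From a Linear to a Horizon-Free Bound

Two effects compete. Errors accumulate in proportion to $K\varepsilon$, while the information about the initial state decays like $\rho^{2K}A$. Let $K_*=K_*(\rho,A/\varepsilon)$ be the positive real number at which they balance:
$$
K_*\,\varepsilon=\rho^{2K_*}A .
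\tag{4}
$$
With $\lambda=2\log(1/\rho)$, this reads $\lambda K_*e^{\lambda K_*}=\lambda A/\varepsilon$. Hence
$$
K_*\le\frac{\log(1+\lambda A/\varepsilon)}{\lambda},\qquad
K_*=\frac{\log(A/\varepsilon)-\log\log(A/\varepsilon)}{\lambda}+O_\rho(1)\quad\text{as }A/\varepsilon\to\infty.
\tag{5}
$$

**Theorem 3.** *Horizon-Free Latent Simulation Error* (proof in Appendix B.6). *Suppose that $Q$ is $\rho$-hypercontractive. For every set $T$ of $n$ positive times,*
$$
\mathrm{Err}(T)\le n\,\varepsilon\left(\frac{K_*}{2}+\frac{4}{1-\rho}\right).
\tag{6}
$$
*Moreover, for every $K\ge2$,*
$$
\mathrm{Err}(\{K\})\le\frac{1}{1-\rho^{2(K-1)}}\left(\sqrt{\frac{1+\rho}{1-\rho}\,\varepsilon}+2\rho^{K-1}\sqrt A\right)^{2}.
\tag{7}
$$

For fixed $\rho$ and $A$, the error of a forecast therefore tends to zero with the gap, uniformly over all lags. For example, take $\rho=1/2$, $A=5$ and $\varepsilon=10^{-3}$. Then $K_*<5$, and (6) bounds the error of a forecast by $0.011$ nats at every horizon. At $K=10^6$, (2) gives $1000$ nats.

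For the diffusions in Lemma 2, every encoder and every target satisfy
$$
\mathrm{Err}(T)\le n\,\varepsilon\left(4+\frac{4}{\alpha\tau}+\frac{\log(1+2\alpha\tau A/\varepsilon)}{4\alpha\tau}\right).
$$
This follows from (5), (6) and $1/(1-e^{-u})\le1+1/u$. It requires no smoothness of the encoder and has no explicit dependence on the dimension.

### 2.4 Learned Transitions and Predictions

In practice, $Q$ is replaced by a fitted kernel $R$, and $p(y\mid z)$ by a fitted predictor $\hat p(y\mid z)$. Their excess log-losses are
$$
\gamma=\mathbb E\,\mathrm{KL}\big(Q(z_0,\cdot)\,\|\,R(z_0,\cdot)\big),\qquad
\gamma'=\mathbb E\,\mathrm{KL}\big(p(y\mid z_0)\,\|\,\hat p(y\mid z_0)\big).
$$
We assume that both are finite, and write $\widehat{\mathrm{Err}}(T)$ for the error of the resulting simulator.

**Theorem 4.** *Variational Latent Simulation Error* (proof in Appendix B.6). *Suppose that $R$ has an invariant law $\hat\pi$ with $\mathrm{KL}(\pi\|\hat\pi)<\infty$, and that $R^t$ is $\rho$-hypercontractive with respect to $\hat\pi$ for some integer $t\ge1$. Put $\eta=t(\varepsilon+2\gamma)$. For every set $T$ of $n$ positive times,*
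$$
\widehat{\mathrm{Err}}(T)\le n\,\eta\left(\frac{K_*(\rho,A/\eta)}{2}+\frac4{1-\rho}\right)+n\gamma'.
$$

The mixing assumption concerns only the fitted kernel. The original process need not be ergodic, and $R$ need not preserve $\pi$.

## 3 Related Work

The closest result is (2). Federici et al. (2024) also show that, at equilibrium, the gap at any longer lag is at most $2\varepsilon$. That controls a transition refitted at the longer lag. Our bounds concern the iterates of the transition fitted at lag $\tau$.

The gap appeared earlier as a cost for aggregating Markov chains (Deng et al., 2011). Geiger et al. (2015) bound the divergence rate between the encoded process and its Markov approximation by a one-sided information loss. Lemmas 3 and 4 of Amjad et al. (2017) imply that this rate is at most $\varepsilon/2$. The factor $1/2$ in Lemma 1 is therefore known for latent path rates, and our lemma is a finite-horizon version with targets. All these bounds on the total error grow linearly with the horizon.

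Time-uniform estimates are known for other errors or under other hypotheses. Sarich et al. (2010) bound the $L^2$ error of Markov state models by projection errors of eigenfunctions. Contraction gives perturbation bounds in total variation and Wasserstein distance (Mitrophanov, 2005; Rudolf and Schweizer, 2018), and has recently been applied to world models (Du and Chen, 2026). In relative entropy, Legoll and Lelièvre (2010) and Hilder and Sharma (2022) use log-Sobolev inequalities on the level sets of the coarse-graining map. Altschuler and Chewi (2024) use Wasserstein local errors and regularity of the kernels. Birrell and Rey-Bellet (2018) combine path relative entropy with functional inequalities to bound the bias of time averages. To our knowledge, no earlier result gives a sharp time-uniform bound on the conditional KL error in terms of the gap.

Our analytic tools are classical. Forward hypercontractivity is due to Bonami (1970), Nelson (1973), Beckner (1975) and Gross (1975). For the reverse form, see Borell (1982), Bakry (1994) and Mossel et al. (2013). The two inequalities in Appendix B.5 are instances of the duality between norm and entropy inequalities (Carlen and Cordero-Erausquin, 2009; Nair, 2014; Beigi and Nair, 2016). The first reduces to entropy contraction when there is no perturbation; see Ahlswede and Gács (1976) and Salez (2026). The second is an entropic counterpart of the two-set bound of Mossel et al. (2013, Theorem 1.14). Our contribution is to combine them into an error bound for latent simulation and to prove that this bound is optimal.

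## 4 Worst-Case Results

**Optimality.** Let $\mathcal C(\rho,\varepsilon,A)$ be the class of stationary chains, encoders and targets that satisfy (1) and have a $\rho$-hypercontractive latent transition.

**Theorem 5.** *Matching Lower Bound* (proof in Appendix B.7). *Let $0<\rho<1$, $\varepsilon,A>0$ and $n\ge1$. For every integer $K\ge1$ with $2K\varepsilon\le\rho^{2(K-1)}A$,*
$$
\sup_{\mathcal C(\rho,\varepsilon,A)}\mathrm{Err}(\{K,2K,\dots,nK\})=n\,\frac{K+1}{2}\,\varepsilon .
\tag{8}
$$
*Consequently, for all values of the parameters,*
$$
\frac{K_*}{2}-\frac1{1-\rho}\;\le\;\sup_{\mathcal C(\rho,\varepsilon,A)}\;\sup_{|T|=n}\frac{\mathrm{Err}(T)}{n\varepsilon}\;\le\;\frac{K_*}{2}+\frac4{1-\rho}.
\tag{9}
$$
*Both statements remain true for finite chains with positive transition probabilities and deterministic encoders.*

Equations (5) and (9) give the formula in the abstract. In the construction, the representation is a noisy rotating register. The true process writes each hidden codeword into the register twice, in consecutive steps. Latent simulation writes independent codewords instead. Error correction keeps these discrepancies readable for about $K_*$ steps.

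**Contraction is not enough.**

**Proposition 6.** *Failure under a Doeblin Condition* (proof in Appendix B.8). *For all $A,\varepsilon>0$ and $\beta_0\in(0,1)$, there are a finite chain, an encoder and a target satisfying (1) such that $Q(z,\cdot)\ge(1-\beta_0)\pi$ for every $z$, but $\sup_K\mathrm{Err}(\{K\})\ge A/2$.*

Such a kernel contracts both total variation and relative entropy by a factor $\beta_0$ at each step. Thus no horizon-free bound depending only on $A$, $\varepsilon$ and $\beta_0$ can tend to zero with $\varepsilon$.

**Jensen–Shannon error.** The experiments of Federici et al. (2024) use the weaker Jensen–Shannon divergence. For this divergence, a horizon-free bound holds without any functional inequality.

**Proposition 7.** *Jensen–Shannon Bound* (proof in Appendix B.9). *For every stationary chain, encoder and target satisfying (1),*
$$
\sup_{K\ge1}\mathrm{JS}\big(p(x_0,y_K),\,p^{LS}(x_0,y_K)\big)\le\inf_{m\ge1}\Big\{\frac{m+1}{2}\,\varepsilon+4I(x_0;x_m)\Big\}.
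$$

## 5 Conclusions

For hypercontractive latent chains, a small autoinformation gap at one lag guarantees accurate forecasts at every multiple of that lag. The worst-case error of a forecast grows by $\varepsilon/2$ per step for about $K_*$ steps, and eventually falls to $O(\varepsilon/(1-\rho))$. We have determined its maximum up to an additive term of the latter order.

**Limitations and Future work.** Our bounds average over an equilibrium initial state, whereas (2) also has a nonstationary form. Starting the same simulator from a law with density at most $L$ relative to equilibrium multiplies our bounds by at most $L$. For metastable systems, $\rho$ can be close to one. The lower-bound chains need not be reversible, so the optimal constant for diffusions remains open. We also do not know whether the reverse inequality in (3) can be dropped from Theorem 3.

## A Notation

Logarithms are natural, and $h$ is the binary entropy function. The extended state $s_k=(x_k,z_k)$ is a stationary Markov chain. We denote its kernel by $\bar P$ and its marginal law by $\sigma=\pi(dz)\,p(dx\mid z)$, fixing a version of $p(dx\mid z)$ for every $z$.

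The *lift* of a latent kernel $R$ is
$$
\bar R\big((x,z),d(x',z')\big)=R(z,dz')\,p(dx'\mid z').
$$
Its $K$-th power is the lift of $R^K$. We write
$$
E_K:=\mathbb E\,\mathrm{KL}\big(\bar P^K(s_0,\cdot)\,\|\,\bar R^K(s_0,\cdot)\big).
$$
Exact latent simulation corresponds to $R=Q$, $\hat\pi=\pi$ and $\gamma=\gamma'=0$.

## B Proofs

### B.1 General Assumptions

All spaces are standard Borel. The chain $(x_k)$ is stationary and $I(x_0;x_1)<\infty$. Given this chain, all the variables $z_k$ and $y_k$ are independent, with laws $p(z\mid x_k)$ and $p(y\mid x_k)$. In particular, $I(s_0;s_k)=I(x_0;x_k)\le A+\varepsilon$ for $k\ge1$.

### B.2 Properties

Besides the chain rule and data processing, we use the following facts.

**(P.1) Compensation identity.** For random variables $u,v,w$ and any kernel $r$,
$$
\mathbb E\,\mathrm{KL}\big(p(u\mid v,w)\|r(u\mid w)\big)=I(u;v\mid w)+\mathbb E\,\mathrm{KL}\big(p(u\mid w)\|r(u\mid w)\big).
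$$

**(P.2) Donsker–Varadhan formula.** $\mathrm{KL}(\mu\|\nu)=\sup_g\{\mathbb E_\mu g-\log\mathbb E_\nu e^g\}$, where $g$ ranges over bounded measurable functions.

**(P.3) Closure properties.** If a kernel $M$ maps $\mu$ to $\mu'$, Jensen's inequality gives $\|Mf\|_{q,\mu}\le\|f\|_{q,\mu'}$ for $q>1$, and the opposite inequality for $q<1$. Hence (3) survives composition on either side with such kernels. By Minkowski's inequality and its reverse, (3) also survives mixtures of kernels with a common invariant law. Composing a $\rho$-hypercontractive and a $\rho'$-hypercontractive kernel with a common invariant law gives a $\rho\rho'$-hypercontractive kernel, since $(q_\rho)_{\rho'}=q_{\rho\rho'}$. Finally, the kernel that redraws from the invariant law satisfies (3) for every $\rho$, because $\|f\|_q$ increases with $q$.

**(P.4) Noise on the cube** (Bonami, 1970; Beckner, 1975; Borell, 1982). On a binary cube of any dimension with the uniform law, flipping the bits independently with probability $(1-\rho)/2$ is $\rho$-hypercontractive.

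**(P.5) Diffusions** (Gross, 1975; Bakry, 1994). If a reversible diffusion semigroup $(P_\tau)$ with generator $\Delta-\nabla V\cdot\nabla$ satisfies $\mathrm{Ent}(f^2)\le\frac2\alpha\mathbb E|\nabla f|^2$, then $P_\tau$ satisfies both inequalities in (3) with $\rho=e^{-\alpha\tau}$.

**(P.6) Linear codes** (Elias, 1955). The binary symmetric channel with flip probability $(1-r)/2$ has capacity
$$
\mathrm{cap}(r)=\log2-h\Big(\frac{1-r}2\Big)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}\in\Big[\frac{r^2}2,\;r^2\log2\Big].
$$
For each rate below capacity, there are linear codes $C\subset\mathbb F_2^N$ of at least that rate whose coset-leader decoder has error probability tending to zero as $N\to\infty$. This decoder $\mathrm{dec}:\mathbb F_2^N\to C$ satisfies $\mathrm{dec}(v+c)=\mathrm{dec}(v)+c$ for all $c\in C$.

### B.3 Linear Bound

**Statement.** *Lemma 1 holds. Moreover, for every latent kernel $R$ and every $K\ge1$,*
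$$
E_K\le\frac{K+1}{2}\,\varepsilon+K\gamma .
\tag{10}
$$

*Proof.* Put $a=I(x_0;z_1\mid z_0)$ and $b=I(x_0;x_1\mid z_1)$. The chain rule gives
$$
I(x_0;x_1)=I(x_0;z_1)+b=I(z_0;z_1)+a+b,
$$
so $a+b\le\varepsilon$.

For $1\le k\le K$, let the output $o_k$ be $y_k$, $x_k$ or a constant, and put $\delta_k=I(x_k;o_k\mid z_k)$. Let $\mathcal H_k=(s_0,z_1,o_1,\dots,z_k,o_k)$. Consider the simulator that starts from $s_0$, moves with $R$, and draws $o_k\sim p(o_k\mid z_k)$. By the chain rule and (P.1), the divergence between the true and simulated laws of $\mathcal H_K$ is
$$
K\gamma+\sum_{k=1}^K\Big[I(z_k;\mathcal H_{k-1}\mid z_{k-1})+I(o_k;\mathcal H_{k-1}\mid z_k)\Big]
=K\gamma+a+\sum_{k=1}^{K-1}\Gamma_k+I(o_K;\mathcal H_{K-1}\mid z_K),
$$
where
$$
\begin{aligned}
\Gamma_k&=I(o_k;\mathcal H_{k-1}\mid z_k)+I(z_{k+1};\mathcal H_{k-1},o_k\mid z_k)\\
&=I(o_k;z_{k+1}\mid z_k)+I(\mathcal H_{k-1};o_k,z_{k+1}\mid z_k).
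\end{aligned}
$$

Given $x_{k-1}$, the history $\mathcal H_{k-1}$ is independent of $s_k$. Therefore $I(\mathcal H_{k-1};x_k\mid z_k)\le b$. Given $s_k$, the variables $\mathcal H_{k-1}$, $o_k$ and $z_{k+1}$ are mutually independent. Conditional data processing now bounds the first expression for $\Gamma_k$ by $\min\{b,\delta_k\}+a$ and the second by $\delta_k+b$. It also gives $I(o_K;\mathcal H_{K-1}\mid z_K)\le b$. Thus
$$
\Gamma_k\le\min\{a+b,\;\min(a,b)+\delta_k\}\le\frac\varepsilon2+\min\Big\{\delta_k,\frac\varepsilon2\Big\},
$$
and the divergence is at most
$$
K\gamma+\frac{K+1}2\,\varepsilon+\sum_{k=1}^{K-1}\min\Big\{\delta_k,\frac\varepsilon2\Big\}.
$$

For Lemma 1, take $R=Q$, with $o_k=y_k$ on $T$ and $o_k$ constant elsewhere. For (10), take $o_K=x_K$ and all other outputs constant. In both cases, data processing finishes the proof. ∎

### B.4 Sufficient Conditions

*Proof of Lemma 2.* For part 1, $Q$ is the composition of $p(x\mid z)$, the true transition, and the encoder. The first kernel maps $\pi$ to the law of $x_0$, and the last maps that law to $\pi$. Apply (P.3) and (P.5).

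For part 2, let $m$ be the invariant law and write the density of $R^j$ as $1+\sqrt\rho\,\phi(z,u)$. Then $|\phi|\le1$, and $\phi$ has mean zero in each variable almost everywhere. The density of $R^{2j}$ is therefore
$$
\int\big[1+\rho\,\phi(z,u)\phi(u,z')\big]\,m(du).
$$
For fixed $u$, the bracket is the density of the following three-step procedure. Draw a sign with mean $\phi(z,u)$. Flip it with probability $(1-\rho)/2$, obtaining $w$. Draw $z'$ with density $1+w\phi(u,z')$.

The first step maps $m$ to the uniform law on signs, and the last maps the uniform law to $m$. The claim follows from (P.3) and (P.4). For an irreducible aperiodic finite chain, the density of $R^j$ converges uniformly to one, so the hypothesis holds for large $j$. ∎

### B.5 Two Entropy Inequalities

**Statement.** *Let $M$ be $\rho$-hypercontractive with invariant law $m$. Let $\mu,\mu',\nu$ be probability laws and $L$ a Markov kernel. For $0<u<1$,*
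$$
\mathrm{KL}(\mu L\|m)\le\big(\rho^2+(1-\rho^2)u\big)\mathrm{KL}(\mu\|m)+\Big(1-\rho^2+\frac{\rho^2}u\Big)\int\mathrm{KL}\big(L(s,\cdot)\|M(s,\cdot)\big)\,\mu(ds).
\tag{11}
$$
*For $v,w>0$ with $w+\rho^2v=1-\rho^2$,*
$$
\mathrm{KL}(\nu\|\mu'M)\le\mathrm{KL}(\mu\|\mu')+\frac{\mathrm{KL}(\nu\|m)}{w}+\frac{\mathrm{KL}(\mu\|m)}{v}.
\tag{12}
$$

*Proof.* We may assume that the right sides are finite. Let $g$ be bounded.

For (11), put $q=1/u$ and denote the integral by $\omega$. Two applications of (P.2), followed by the forward inequality in (3), give
$$
\begin{aligned}
\mathbb E_{\mu L}\,g&\le\omega+\mathbb E_\mu\log Me^g\\
&\le\omega+\frac{\mathrm{KL}(\mu\|m)}q+\log\|Me^g\|_q\\
&\le\omega+\frac{\mathrm{KL}(\mu\|m)}q+\frac1{q_\rho}\log\mathbb E_m e^{q_\rho g}.
\end{aligned}
$$
Multiply by $q_\rho$, rearrange, and take the supremum over $g$. This yields $\mathrm{KL}(\mu L\|m)\le q_\rho\,\omega+(q_\rho/q)\,\mathrm{KL}(\mu\|m)$, which is (11).

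For (12), put $q=-v$, so that $q_\rho=w$. Three applications of (P.2) and the reverse inequality in (3) give
$$
\begin{aligned}
\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'M}\,e^g
&\ge\mathbb E_\mu\log Me^g\\
&\ge\log\|Me^g\|_{-v}-\frac{\mathrm{KL}(\mu\|m)}v\\
&\ge\log\|e^g\|_w-\frac{\mathrm{KL}(\mu\|m)}v\\
&\ge\mathbb E_\nu g-\frac{\mathrm{KL}(\nu\|m)}w-\frac{\mathrm{KL}(\mu\|m)}v .
\end{aligned}
$$
Rearranging and taking the supremum over $g$ proves (12). ∎

Both inequalities are linear in the divergences, so they can be averaged before their parameters are optimized. For (12) we will use the Cauchy–Schwarz identity
$$
\inf_{\substack{v,w>0\\w+\rho^2v=1-\rho^2}}\Big(\frac{D}{w}+\frac{D'}{v}\Big)=\frac{(\sqrt D+\rho\sqrt{D'})^2}{1-\rho^2},\qquad D,D'\ge0.
\tag{13}
$$

### B.6 Horizon-Free Bound

*Proof of Theorems 3 and 4.* We work under the assumptions of Theorem 4. Put
$$
\kappa=\frac{1+\rho}{1-\rho},\qquad \ell=\frac1{1-\rho},\qquad \omega=t(\varepsilon+\gamma),\qquad d_*=\sqrt{\kappa\omega}.
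$$
The lift $\bar R$ preserves $\hat\sigma=\hat\pi(dz)\,p(dx\mid z)$, and $\bar R^t$ is $\rho$-hypercontractive by (P.3).

*Step 1: the invariant laws are close.* Let $\Delta=\mathrm{KL}(\pi\|\hat\pi)=\mathrm{KL}(\sigma\|\hat\sigma)$. Since $Q$ preserves $\pi$, the chain rule and data processing give
$$
\mathbb E\,\mathrm{KL}\big(Q^t(z_0,\cdot)\|R^t(z_0,\cdot)\big)\le t\gamma.
$$
Apply (11) with $M=R^t$, $L=Q^t$, $\mu=\pi$ and $u=\rho/(1+\rho)$. The result is $\Delta\le\rho\Delta+(1+\rho)t\gamma$. Since $\Delta$ is finite,
$$
\Delta\le\kappa t\gamma .
\tag{14}
$$

*Step 2: the true process forgets its initial state up to a fixed level.* By (P.1),
$$
J_k:=\mathbb E\,\mathrm{KL}\big(\bar P^k(s_0,\cdot)\|\hat\sigma\big)=I(s_0;s_k)+\Delta .
$$
Thus $J_k\le A+\varepsilon+\kappa t\gamma\le A+d_*^2$ for every $k\ge1$.

Apply (11) with $M=\bar R^t$, $L=\bar P^t$ and $\mu=\bar P^k(s_0,\cdot)$, and average over $s_0$. By stationarity the integral averages to $E_t$, which is at most $\omega$ by (10). Hence
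$$
J_{k+t}\le\big(\rho^2+(1-\rho^2)u\big)J_k+\Big(1-\rho^2+\frac{\rho^2}u\Big)\omega .
$$
Suppose that $J_k\le d^2$ with $d\ge d_*$. Choose $u=\rho d_*/((1+\rho)d)$, which lies in $(0,1)$. Substituting $\omega=d_*^2(1-\rho)/(1+\rho)$ gives
$$
J_{k+t}\le\rho^2d^2+2\rho(1-\rho)\,d\,d_*+(1-\rho)^2d_*^2=\big(d_*+\rho(d-d_*)\big)^2 .
$$
For $K\ge1$, put $j=\lfloor(K-1)/t\rfloor$. Start at $k=K-jt\ge1$ with $d=d_*+\sqrt A$ and iterate $j$ times. We obtain
$$
\sqrt{J_K}\le d_*+\rho^j\sqrt A .
\tag{15}
$$

*Step 3: comparison with the simulator.* Suppose that $j\ge1$. By (P.3), $M=\bar R^{K-1}$ is $\rho^j$-hypercontractive. Apply (12), with $\rho^j$ in place of $\rho$, to
$$
\nu=\bar P^K(s_0,\cdot),\qquad\mu'=\bar R(s_0,\cdot),\qquad\mu=\bar Q(s_0,\cdot).
$$
Here $\mu'M=\bar R^K(s_0,\cdot)$. Moreover, $\mathbb E\,\mathrm{KL}(\mu\|\mu')=\gamma$, and (P.1) gives $\mathbb E\,\mathrm{KL}(\mu\|\hat\sigma)\le A+\Delta$. Averaging over $s_0$ and using (13)–(15), we find
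$$
E_K\le\gamma+\frac{\big(\sqrt{J_K}+\rho^j\sqrt{A+\Delta}\big)^2}{1-\rho^{2j}}
\le\gamma+\frac{\big(d_*+\rho^j\sqrt{\kappa t\gamma}+2\rho^j\sqrt A\big)^2}{1-\rho^{2j}} .
\tag{16}
$$

*Step 4: a bound for all $K$.* In this step, $K_*=K_*(\rho,A/\eta)$.

If $j<K_*+2\ell$, use (10) and $K+1\le(j+2)t$ to get
$$
E_K\le\frac{j+2}2\,\eta\le\Big(\frac{K_*}2+2\ell\Big)\eta .
$$

If $j\ge K_*+2\ell$, then $\rho^\ell\le e^{-1}$ gives $\rho^j\le e^{-2}\rho^{K_*}$. In particular, $\rho^j\sqrt A\le e^{-2}\sqrt{K_*\eta}$. By Cauchy–Schwarz and $\kappa\le2\ell$,
$$
\big(d_*+e^{-2}\sqrt{\kappa t\gamma}\big)^2\le(1+e^{-4})\,\kappa\,(\omega+t\gamma)\le2(1+e^{-4})\,\ell\eta .
$$
Insert these estimates in (16), and use $(x+y)^2\le\frac54x^2+5y^2$ and $\gamma\le\ell\eta/2$:
$$
E_K\le\frac{\ell\eta}2+\frac{\frac52(1+e^{-4})\,\ell+20e^{-4}K_*}{1-e^{-4}}\,\eta\le(3.1\,\ell+0.38\,K_*)\,\eta .
$$
In both cases,
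$$
E_K\le\Big(\frac{K_*}2+4\ell\Big)\eta .
\tag{17}
$$

*Step 5: several frames.* Put $k_0=0$. The sequence $(s_{k_i})_{i=0}^n$ is Markov under both $\bar P$ and $\bar R$. By the chain rule and stationarity of the true process, the divergence between its two laws is $\sum_iE_{k_i-k_{i-1}}$.

Under both laws, draw $y_{k_i}\sim p(y\mid x_{k_i})$ and discard $x_{k_i}$ for $i\ge1$. This cannot increase the divergence. Under $\bar R$ it produces the simulator with transition $R$ and predictor $p(y\mid z)$. By the chain rule and (P.1), replacing this predictor with $\hat p$ adds $n\gamma'$. Finally, discard the latent variables to obtain
$$
\widehat{\mathrm{Err}}(T)\le\sum_{i=1}^nE_{k_i-k_{i-1}}+n\gamma'.
$$
Together with (17), this proves Theorem 4. Taking $R=Q$, $\hat p=p$ and $t=1$ gives (6). With the same choice, (16) gives (7). ∎

### B.7 Matching Lower Bound

*Proof of Theorem 5.* The upper bounds follow from Lemma 1 and Theorem 3. To prove the lower bound in (8), fix $K$ as in the statement and fix $0<\varepsilon'<\varepsilon$.

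*The process.* By (P.6), for large $N$ there is a linear code $C\subset\mathbb F_2^N$ with
$$
\log|C|\ge0.4\,\rho^{2K}N
$$
whose decoding error $\zeta_N$ at flip probability $(1-\rho^K)/2$ tends to zero. Put
$$
\beta=\frac{\varepsilon'}{2\log|C|}.
$$
Then $\beta\to0$, and we take $N$ large enough that $\beta\le1/2$.

A state is a triple $x=(F,c,z)$ with a flag $F\in\{0,1\}$, a codeword $c\in C$, and a register $z\in(\mathbb F_2^N)^{2K}$. The encoder returns $z$, and the target is $y=x$. Let $S$ rotate the register forward by two blocks, so that $S^K$ is the identity.

A transition keeps $F$ and draws a new uniform codeword $c'$. If $F=0$, it redraws the register uniformly. If $F=1$, it sets
$$
z'=Sz+(c,c',0,\dots,0)+\xi,
\tag{18}
$$
where the bits of $\xi$ are independent and equal one with probability $(1-\rho)/2$.

Initially, $F\sim\mathrm{Bernoulli}(\beta)$, while $c$ and $z$ are uniform, and all three are independent. This law is stationary because $z'$ is uniform given $(F,c,c')$.

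*The latent transition.* With probability $1-\beta$, the kernel $Q$ redraws the register. With probability $\beta$, it applies (18) with independent uniform $c$ and $c'$. Rotations and translations preserve the uniform law, so $Q$ is $\rho$-hypercontractive by (P.3) and (P.4).

*The information constraints.* Put $B=2KN\beta\,\mathrm{cap}(\rho)$. Subtracting the conditional entropy of $x_1$ given $x_0$ from its entropy gives
$$
I(x_0;x_1)=h(\beta)+B.
$$
Let $U$ equal $(c_0,c_1)$ if $F=1$, and a separate constant symbol otherwise. Then $U$ is independent of $z_0$, its entropy is $h(\beta)+2\beta\log|C|=h(\beta)+\varepsilon'$, and $I(z_0;z_1,U)=I(z_0;z_1\mid U)=B$. Therefore
$$
B-h(\beta)-\varepsilon'\le I(z_0;z_1)\le B .
$$
The gap is thus at most $\varepsilon'+2h(\beta)$, which is less than $\varepsilon$ for large $N$. Also, by (P.6),
$$
I(z_0;z_1)\le B\le\frac{\log2}{0.4}\,K\rho^{2-2K}\varepsilon'<2K\rho^{2-2K}\varepsilon\le A .
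$$
Hence the process belongs to $\mathcal C(\rho,\varepsilon,A)$.

*A distinguishing event.* Suppose that $F=1$. Iterating (18) shows that $z_K-z_0$ consists of $K$ pairs of blocks. The pair in position $K-k+1$ is $(c_{k-1},c_k)$, with its bits flipped independently with probability $(1-\rho^K)/2$.

For any pair $(x_0,x_K)$, let $(u_k,u_k')$ be the result of decoding the two blocks of $z_K-z_0$ in that position. Define
$$
\mathcal E=\{F_0=1,\quad u_1=c_0,\quad u_k'=u_{k+1}\text{ for }1\le k<K,\quad u_K'=c_K\}.
$$
This event depends only on $(x_0,y_K)$. A union bound over the $2K$ blocks gives
$$
\beta(1-2K\zeta_N)\le p(\mathcal E)\le\beta .
$$

Under latent simulation, condition on $x_0$ and on which steps redraw the register. If some step redraws it, then $z_K-z_0$ is uniform. Otherwise, $z_K-z_0$ is a uniform element of $C^{2K}$ plus independent noise. In both cases its law is invariant under translation by $C^{2K}$. Since $\mathrm{dec}(v+c)=\mathrm{dec}(v)+c$, the decoded vector is uniform on $C^{2K}$. The predictor draws $c_K$ uniformly and independently. Consequently,
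$$
p^{LS}(\mathcal E)=\beta\,|C|^{-(K+1)} .
$$
Data processing to the indicator of $\mathcal E$ now gives
$$
\mathrm{Err}(\{K\})\ge p(\mathcal E)\log\frac1{p^{LS}(\mathcal E)}-h(p(\mathcal E))
\ge(1-2K\zeta_N)\,\frac{K+1}2\,\varepsilon'-h(\beta).
\tag{19}
$$

Since $y=x$ determines $z$, the saved targets form a homogeneous Markov chain under both laws. By the chain rule and stationarity,
$$
\mathrm{Err}(\{K,2K,\dots,nK\})=n\,\mathrm{Err}(\{K\}).
$$
Letting $N\to\infty$ and then $\varepsilon'\uparrow\varepsilon$ proves (8).

*Positive transition probabilities.* Mix the true kernel with a redraw from its stationary law, with weight $\vartheta>0$. All transition probabilities become positive, and the latent kernel remains $\rho$-hypercontractive by (P.3). On a fixed finite space, mutual information is continuous in $\vartheta$ and the error is lower semicontinuous. Both information constraints above are strict, so letting $\vartheta\downarrow0$ gives the same supremum.

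*Choice of the horizon.* Put $\ell=1/(1-\rho)$ and $K=\lfloor K_*-\ell/2\rfloor$. If $K<1$, then $K_*/2-\ell<0$ and the lower bound in (9) is trivial. Otherwise,
$$
\rho^{2(K-1)}A\ge\rho^{-\ell}\rho^{2K_*}A\ge e\,K_*\varepsilon\ge2K\varepsilon .
$$
Thus (8) applies, and $(K+1)/2\ge K_*/2-\ell/4$. This proves (9). ∎

### B.8 Failure under a Doeblin Condition

*Proof of Proposition 6.* Choose an integer $K\ge A/\varepsilon$ and a number $\varepsilon'$ with $A/(K+1)<\varepsilon'<A/K$. Use the process of Appendix B.7 without noise, taking $C=\mathbb F_2^N$ and the identity decoder. The computations of the information quantities and of (19) remain valid with $\mathrm{cap}(1)=\log2$ and $\zeta_N=0$.

They give $I(z_0;z_1)\le B=K\varepsilon'<A$. For large $N$, the gap is at most $\varepsilon'+2h(\beta)<\varepsilon$, and $Q(z,\cdot)\ge(1-\beta)\pi\ge(1-\beta_0)\pi$. Finally, the right side of (19) tends to $(K+1)\varepsilon'/2>A/2$. ∎

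### B.9 Jensen–Shannon Bound

*Proof of Proposition 7.* The function $d=\sqrt{\mathrm{JS}}$ is a metric (Österreicher and Vajda, 2003) and satisfies data processing. Also $\mathrm{JS}(\mu,\nu)\le\frac12\mathrm{KL}(\mu\|\nu)$, because $\mathrm{JS}(\mu,\nu)$ is the minimum over $\nu'$ of $\frac12\mathrm{KL}(\mu\|\nu')+\frac12\mathrm{KL}(\nu\|\nu')$.

Let $\mathsf P_k$ and $\mathsf Q_k$ be the laws of $(s_0,s_k)$ under $\bar P$ and $\bar Q$, and let $\Sigma=\sigma\otimes\sigma$. Fix $m\ge1$. For $K\le m$, (10) gives $d(\mathsf P_K,\mathsf Q_K)^2\le(m+1)\varepsilon/4$. For $K>m$, use the fact that both kernels preserve $\sigma$:
$$
\begin{aligned}
d(\mathsf P_K,\mathsf Q_K)&\le d(\mathsf P_K,\Sigma)+d(\mathsf Q_K,\Sigma)\le d(\mathsf P_m,\Sigma)+d(\mathsf Q_m,\Sigma)\\
&\le2\,d(\mathsf P_m,\Sigma)+d(\mathsf P_m,\mathsf Q_m)\le\sqrt{2I(x_0;x_m)}+\sqrt{(m+1)\varepsilon/4}.
\end{aligned}
$$
Square this inequality, use $(x+y)^2\le2x^2+2y^2$, and apply data processing to pass to $(x_0,y_K)$. ∎
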